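# A Square-Root Law for Bilevel Estimation of the Label Noise Transition Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask which matrix is learned when the noise transition matrix ($T$) is estimated by bilevel optimization. ROBOT (Lin et al., 2023) trains a classifier by forward correction in an inner loop and selects $T$ by a robust loss in an outer loop. We first show that, for models whose logits can be rescaled, its identifiability assumptions force deterministic clean labels, and that an open set of matrices is then optimal. We then determine how vanishing weight decay breaks this tie. For any homogeneous network that separates the classes with a margin, tuning a uniform noise rate returns the normalized *entrywise square root* of the true matrix. For general noise, under a nondegeneracy condition, the estimate minimizes an explicit function of the max-margin multipliers. When the classes touch with margin exponent $\beta$, the limit under uniform noise solves an equation between two polylogarithms of order $\beta$. This limit moves from the true matrix to its square root as $\beta$ goes from $0$ to $\infty$. In all these cases the classifier is consistent and the matrix is not.

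## 1 Introduction

Many methods for learning with noisy labels rely on the transition matrix $T^*$, where $T^*_{jy}=P(\tilde Y=j\mid Y=y)$. Forward correction fits $Tf_\theta(X)$ to the noisy label $\tilde Y$ and is consistent when $T=T^*$ (Patrini et al., 2017). Much effort has therefore gone into estimating $T^*$.

Anchor-based and minimum-volume estimators (Patrini et al., 2017; Li et al., 2021) enclose the fitted noisy posteriors in a small simplex. Lin et al. (2023) showed that one inaccurate posterior can ruin such an estimator. Their alternative, ROBOT, chooses the $T$ whose forward-corrected classifier has the smallest robust loss on noisy validation data. Their identifiability theorem assumes that different matrices give different classifiers.

However, the outer loop only evaluates the classifier, and a wrong matrix may train a better classifier than the right one. So *which matrix does ROBOT estimate?* We find explicit answers. With ten classes and 20% uniform noise, the estimated noise rate tends to 60% if the classes are separated by a margin. It tends to about 41% for a linear classifier whose class regions touch.

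**Contribution.**

- We show that the assumptions of the existing identifiability theorem conflict with each other for models whose logits can be doubled (Proposition 1).
- For separated classes, we prove a square-root law for homogeneous networks of any depth (Theorem 1) and a variational formula for general noise (Theorem 2). The law also governs confident fixed points of the one-step algorithm used in practice (Proposition 2).
- For touching classes, we prove a polylogarithm law that interpolates between the true matrix and its square root (Theorem 3).

Related work is discussed in Appendix B.

## 2 Bilevel $T$-Estimation

**Preliminaries.** There are $K\ge2$ classes, each of positive probability, and $\tilde Y$ is independent of $X$ given $Y$. Let $\mathcal T$ be the set of column-stochastic matrices with positive entries. We assume that $T^*\in\mathcal T$ and that $\Delta_{yi}:=T^*_{yy}-T^*_{iy}>0$ for $i\ne y$.

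For $0<t\le1$, let $U(t)\in\mathcal T$ have equal diagonal entries and off-diagonal entries $t$ times as large. *Uniform noise* means $T^*=U(t^*)$. We then write $a$ and $b$ for its diagonal and off-diagonal entries, so that $t^*=b/a<1$.

All risks are population risks. The robust risk is the mean absolute error $\mathcal L_{\rm rob}(\theta)=2-2\,\mathbb E f_\theta(X)_{\tilde Y}$. The other outer loss of Lin et al., reverse cross entropy, is a constant multiple of it. Put
$$\varepsilon_{yi}(\theta)=\mathbb E[1\{Y=y\}f_\theta(X)_i],\qquad \varepsilon(\theta)=\sum_{y\ne i}\varepsilon_{yi}(\theta)=\mathbb E[1-f_\theta(X)_Y].$$
Then
$$\mathcal L_{\rm rob}(\theta)=\text{const}+2\sum_{y\ne i}\Delta_{yi}\,\varepsilon_{yi}(\theta).\tag{1}$$

### 2.1 The Unregularized Problem and Its Limitation

Write $r^j_{yi}=T_{ji}/T_{jy}$. The expected forward loss of a prediction $f$ on class $y$, minus that of the correct one-hot prediction, is
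$$\varphi_T(f,y)=-\sum_jT^*_{jy}\log\Big(1+\sum_{i\ne y}f_i(r^j_{yi}-1)\Big).$$
Since $\log(1+w)\le w$,
$$\varphi_T(f,y)\ge\sum_{i\ne y}\kappa_{yi}(T)f_i,\qquad\text{where }\ \kappa_{yi}(T):=1-\sum_jT^*_{jy}r^j_{yi}.\tag{2}$$
Let $\mathcal T_+$ be the open subset of $\mathcal T$ on which all $\kappa_{yi}$ are positive. It is nonempty, because $\kappa_{yi}(U(t))=(1-t)(T^*_{yy}-T^*_{iy}/t)$ is positive for $t$ slightly below 1. Note that $\kappa_{yi}(T^*)=0$.

Theorem 1 of Lin et al. assumes, among other things, that:

- (C) some $f_{\theta^*}$ equals the clean posterior $p$;
- (A1) $\theta^*$ is the unique minimizer of the clean robust risk;
- (A2) the unregularized inner solution is an injective function of $T$.

**Proposition 1** (Non-identifiability)**.** *Suppose that $p(X)$ has a unique largest entry almost surely, and that the model is closed under doubling the logits, $f\mapsto(f_i^2/\sum_kf_k^2)_i$. Then (C) and (A1) imply that $Y$ is a function of $X$, and that every $T\in\mathcal T_+$ has the inner solution $\theta^*$. In particular, (A2) fails.*

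*Proof.* The clean robust risk is $2-2\,\mathbb E\langle p,f\rangle$. By Cauchy–Schwarz, $\sum p_i^3/\sum p_i^2\ge\sum p_i^2$, with equality only if $p$ is constant on its support, hence one-hot. So (A1) makes $p$ one-hot almost surely. For $T\in\mathcal T_+$, equation 2 shows that the inner solutions are exactly the parameters with $f=p$ almost surely. By (A1), $\theta^*$ is the only one. $\square$

Thus (C) and (A1) lead to deterministic clean labels, and the choice of $T$ is then left to the regularization. We study weight decay, which is present in all the benchmark experiments of Lin et al.

### 2.2 The Regularized Problem

**Assumption 1** (in force from now on)**.** *$Y$ is a function of $X$, and $(X,Y)$ has compact support $S$. The model is $f_\theta=\operatorname{softmax}(h_\theta)$, with $\theta$ in a Euclidean space. The logits $h_\theta(x)$ are jointly continuous, and for some $L>0$ they satisfy $h_{c\theta}=c^Lh_\theta$ for all $c\ge0$.*

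This covers affine classifiers and bias-free ReLU networks. We write $u=\theta/\|\theta\|$, $R=\|\theta\|^L$ and $q=2/L$, so that $h_\theta=Rh_u$ and $\|\theta\|^2=R^q$. ROBOT solves
$$\min_T\ \mathcal L_{\rm rob}(\theta_\lambda(T))\quad\text{s.t.}\quad\theta_\lambda(T)\in\arg\min_\theta\ \mathbb E[-\log(Tf_\theta(X))_{\tilde Y}]+\frac\lambda2\|\theta\|^2.\tag{3}$$
The inner minimizer may be chosen arbitrarily. Let $\hat T_\lambda$ be any matrix whose outer value is within $\lambda^2$ of the infimum over the search set, and let $\hat\theta_\lambda=\theta_\lambda(\hat T_\lambda)$. Limits are taken as $\lambda\to0$.

## 3 Theoretical Analysis of ROBOT

The mechanism is as follows. For a confident classifier, equation 2 is nearly an equality. If all the $\kappa_{yi}$ equal $\kappa>0$, the inner loop approximately minimizes $\kappa\,\varepsilon(\theta)+\frac\lambda2\|\theta\|^2$. The matrix then acts only by dividing the weight decay by $\kappa$, so the outer loop makes $\kappa$ as large as it can. The true matrix, with $\kappa=0$, is far from optimal.

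### 3.1 Separated Classes: The Square-Root Law

For $(x,y)\in S$ and $i\neq y$, define the margin $m_\theta(x,y,i)=h_\theta(x)_y-h_\theta(x)_i$. Let $\gamma(u)=\min m_u$. In this subsection we assume $\gamma:=\max_{\|u\|=1}\gamma(u)>0$. Put
$$\ell=\log(1/\lambda),\qquad\tau_\lambda=\frac{\lambda(\ell/\gamma)^q}{L\ell}=\lambda^{1+o(1)}.$$

**Theorem 1** (Square-root law)**.**

*(a) If the noise is uniform and the search set is $\{U(t):0<t\le1\}$, then*
$$\hat T_\lambda\to U(\sqrt{t^*})\qquad\text{and}\qquad\varepsilon(\hat\theta_\lambda)\sim\frac{\tau_\lambda}{(\sqrt a-\sqrt b)^2}.$$

*(b) For any $T^*$ and the search set $\mathcal T$, we have $\liminf\|\hat T_\lambda-T^*\|>0$. Moreover $\varepsilon(\hat\theta_\lambda)=\lambda^{1+o(1)}$, whereas the true matrix gives $\varepsilon(\theta_\lambda(T^*))\ge\lambda^{1/2+o(1)}$.*

See Appendix A.2 for the proof. The limit in (a) does not depend on the architecture, the inputs or the class priors.

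To locate the estimate in (b), we use the multipliers of the max-margin problem.

**Assumption 2.** *The gradient $\nabla_\theta h_\theta(x)$ is jointly continuous for $\theta\ne0$. There are numbers $\alpha_{yi}>0$ with the following property. If $\gamma(u)=\gamma$, and $\nu$ is a finite signed measure on $\{m_u=\gamma\}$ with $\int\nabla_\theta m_u\,d\nu=L\gamma u$, then $\nu$ gives mass $\alpha_{yi}$ to the triples with labels $(y,i)$.*

This says that the Karush–Kuhn–Tucker multipliers, summed over each ordered pair of classes, are unique and positive. For example, take a linear classifier on $K$ orthonormal class prototypes. The max-margin solution is unique and the constraint gradients are linearly independent, so by symmetry the assumption holds with equal $\alpha_{yi}$.

For a positive matrix $T$, define
$$J(T)=\sum_{y\ne i}\frac{\alpha_{yi}\Delta_{yi}}{\kappa_{yi}(T)}$$
if all $\kappa_{yi}(T)>0$, and $J(T)=\infty$ otherwise. Each $\kappa_{yi}$ is concave in the logarithms of the entries of $T$, so $J$ is convex in them.

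**Theorem 2** (General noise)**.** *Under Assumption 2 and with search set $\mathcal T$, we have $J(\hat T_\lambda)\to\inf_{\mathcal T}J$. Furthermore:*

*(a) If $K=2$, the odds ratio $T_{11}T_{22}/(T_{12}T_{21})$ of $\hat T_\lambda$ tends to the square root of that of $T^*$.*

*(b) Suppose that $\alpha_{yi}\Delta_{yi}$ is symmetric in $(y,i)$, and that the entrywise root $\sqrt{T^*}$ is invertible with all column sums equal to $c$. Then $\hat T_\lambda\to\sqrt{T^*}/c$.*

See Appendix A.3 for the proof.

In practice, Lin et al. replace the inner loop by one gradient step. Let $F_t$ be the inner objective for $U(t)$. The population version of their algorithm alternates a gradient step on $F_t(\theta)$ in $\theta$ with a gradient step on $\mathcal L_{\rm rob}(\theta-\eta\nabla F_t(\theta))$ in $t$. The next result needs no global optimality.

**Proposition 2** (One-step algorithm)**.** *Let the noise be uniform, and let $\nabla_\theta h$ be jointly continuous for $\theta\neq0$. For all $\gamma_0,t_0>0$ there is a constant $C$, independent of $\lambda$ and $\eta>0$, such that every fixed point $(\theta,t)$ with $\gamma(u)\ge\gamma_0$ and $t_0\le t<1$ satisfies*
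$$|t-\sqrt{t^*}|\le C\exp(-\gamma_0\|\theta\|^L).$$

Lin et al. test the geometric estimators by perturbing one posterior. When the weight decay vanishes, ROBOT is also sensitive to such a perturbation, if it is placed at a support vector.

**Proposition 3** (Sensitivity to one point)**.** *Let $K=2$ and $h_\theta(x)=(\theta x,0)$, with $Y=1$ for $x>0$ and $Y=2$ for $x<0$. Let $X$ be uniform on $n$ points, of which one is $x'=1$ and the others satisfy $|x|\ge2$. Start from uniform noise and change the noisy posterior at $x'$ alone to $(1,t')/(1+t')$, where $t^*<t'<1$. Then, for every $n$, the search over uniform matrices gives $\hat T_\lambda\to U(\sqrt{t'})$.*

Both propositions are proved in Appendix A.4. The second shows that no $O(1/n)$ stability bound can hold uniformly in $\lambda$.

### 3.2 Touching Classes: The Polylogarithm Law

When the classes touch, the error comes from points near the decision boundary, where the linearization in equation 2 is inaccurate. We describe the amount of such points by an exponent.

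Let $\hat Y$ and $\hat I$ index the largest and second largest entries of $h_u(X)$, with ties broken by index. Let $g_u$ and $g'_u$ be the gaps from the largest entry to the second and third largest, with $g'_u=\infty$ if $K=2$. Let $\Omega_{yi}$ be the event $\{\hat Y=y,\ \hat I=i,\ Y\in\{y,i\}\}$.

**Definition 1** (Margin exponent)**.** *Let $0<\beta<\infty$. A unit vector $u_0$ is $\beta$-regular if, as $(u,s)\to(u_0,0^+)$,*
$$\frac{P(g_u\le s,\ \Omega_{yi})}{s^\beta}\to\frac{A_{yi}}{\Gamma(\beta+1)},\qquad\frac{P(g_u\le s,\ Y\notin\{\hat Y,\hat I\})+P(g'_u\le s)}{s^\beta}\to0,$$
*where $A_{yi}=A_{iy}\ge0$ and the pairs with $A_{yi}>0$ form a connected graph on the classes.*

*A sequence of parameters is efficient if $R\to\infty$ and $R^\beta\varepsilon(\theta)$ stays bounded. The problem has margin exponent $\beta$ if an efficient sequence exists and all limit directions of efficient sequences are $\beta$-regular.*

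Every $\beta$ occurs: take the model and labels of Proposition 3, with an input density proportional to $|x|^{\beta-1}$ on $[-1,1]$. Ordinary densities give $\beta=1$. To state this, call $u$ *separating* if $Y$ is almost surely the unique maximizer of $h_u(X)$.

**Proposition 4.** *Let $X$ have a continuous density $\varrho$ on $\mathbb R^d$ such that $\{\varrho>0\}$ is bounded and convex. Let $\nabla_xh_\theta(x)$ be jointly continuous.*

*(a) A separating $u$ is 1-regular if, at each point of the support, the logits tied for the maximum have distinct $x$-gradients, no three of which lie on a line.*

*(b) If the model is affine, $h_\theta(x)=Wx+c$, and some parameter is separating, then the margin exponent is 1.*

See Appendix A.7 for the proof.

Let $\sigma$ be the logistic function. For $r>0$, write the polylogarithm as
$$\Lambda_\beta(r)=-\operatorname{Li}_\beta(-r)=\frac1{\Gamma(\beta)}\int_0^\infty\sigma(\log r-g)\,g^{\beta-1}dg.$$
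Call $T$ *row dominant* if $T_{jj}\ge T_{ji}$ for all $j,i$.

**Theorem 3** (Polylogarithm law)**.** *Let the noise be uniform and let the margin exponent be $\beta$. Let the search set be either the uniform matrices or all row dominant matrices in $\mathcal T$. Then $\varepsilon(\hat\theta_\lambda)=\Theta(\lambda^{\beta/(\beta+q)})$ and $\hat T_\lambda\to U(t_\beta)$, where $t_\beta$ is the unique positive solution of*
$$\frac{\operatorname{Li}_\beta(-t)}{\operatorname{Li}_\beta(-1/t)}=t^*.\tag{4}$$
*The number $t_\beta$ is strictly increasing in $\beta$. It tends to $t^*$ as $\beta\to0$ and to $\sqrt{t^*}$ as $\beta\to\infty$.*

See Appendices A.5 and A.6 for the proof. For $\beta=1$, equation 4 reads $\log(1+t)=t^*\log(1+1/t)$. By Proposition 4, this holds for affine classifiers whatever the shapes and probabilities of the class regions, even when the whole matrix is tuned.

**Remark 1** (Recovering $T^*$)**.** In all three theorems $P(\hat Y\ne Y)\le2\varepsilon(\hat\theta_\lambda)\to0$. The confusion matrix $P(\tilde Y=j\mid\hat Y=y)$ differs from $T^*_{jy}$ by at most $P(Y\ne y\mid\hat Y=y)$. So ROBOT's classifier does yield a consistent estimate of $T^*$, if one reports this confusion matrix in place of $\hat T_\lambda$.

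## 4 Numerical Illustration

Table 1 evaluates the limits in Theorems 1 and 3. The noise rate of $U(t)$ is $(K-1)t/(1+(K-1)t)$.

Table 1: Limiting noise rate estimated by ROBOT, computed from the formulas and rounded.

| Classes | True rate | Touching classes ($\beta=1$) | Separated classes |
|---|---|---|---|
| 2 | 20% | 28% | 33% |
| 10 | 20% | 41% | 60% |
| 10 | 50% | 66% | 75% |
| 100 | 20% | 53% | 83% |

Lin et al. report small estimation errors on benchmarks. Their runs use finite samples, finite training time, fixed weight decay and networks that need not be homogeneous, so our theorems do not predict those numbers. They do show that consistency of the bilevel objective is not available as a general explanation for them.

## 5 Conclusion

In this paper, we determined the target of bilevel $T$-estimation for deterministic clean labels and vanishing weight decay. The outer loop selects the matrix that pushes the classifier hardest against the regularizer. Under uniform noise this matrix always overstates the noise, by an amount fixed by the margin exponent, with the square root as the extreme case. Random clean labels, and non-uniform noise with touching classes, are not covered by our results.

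## References

- N. Charoenphakdee, J. Lee, M. Sugiyama. On symmetric losses for learning from corrupted labels. ICML, 2019.
- X. de Juan, S. Mazuelas, Y. Zhu, C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.
- C. Feng et al. Deconstructing the failure of ideal noise correction: A three-pillar diagnosis. arXiv:2603.12997, 2026.
- X. Li, T. Liu, B. Han, G. Niu, M. Sugiyama. Provably end-to-end label-noise learning without anchor points. ICML, 2021.
- Y. Lin, R. Pi, W. Zhang, X. Xia, J. Gao, X. Zhou, T. Liu, B. Han. A holistic view of label noise transition matrix in deep learning and beyond. ICLR, 2023.
- M. Lukasik, S. Bhojanapalli, A. K. Menon, S. Kumar. Does label smoothing mitigate label noise? ICML, 2020.
- X. Lv, D. Wu, S.-T. Xia. Matrix smoothing: A regularization for DNN with transition matrix under noisy labels. arXiv:2003.11904, 2020.
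- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- G. Patrini, A. Rozza, A. K. Menon, R. Nock, L. Qu. Making deep neural networks robust to label noise: A loss correction approach. CVPR, 2017.
- S. Rosset, J. Zhu, T. Hastie. Margin maximizing loss functions. NeurIPS, 2003.
- J. Shu, Q. Zhao, Z. Xu, D. Meng. Meta transition adaptation for robust deep learning with noisy labels. arXiv:2006.05697, 2020.
- I. Steinwart, A. Christmann. *Support Vector Machines.* Springer, 2008.
- C. Wei, J. D. Lee, Q. Liu, T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. NeurIPS, 2019.
- Y. Yao et al. Dual T: Reducing estimation error for transition matrix in label-noise learning. NeurIPS, 2020.

## A Proofs

### A.1 Basic Facts

Let $\Phi_T(\theta)=\mathbb E\varphi_T(f_\theta(X),Y)$. Up to a constant, the inner objective is $\Phi_T+\lambda R^q/2$. It depends only on the ratios $r^j_{yi}$, and so only on $\bar T$, the matrix obtained by dividing each row of $T$ by its largest entry.

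If $\bar T_n\to\bar T$ with $T_n,T\in\mathcal T$ and $T$ invertible, then $T_n\to T$. Indeed, the vector $v_n$ of row scalings solves $v_n^\top\bar T_n=\mathbf 1^\top$.

**Lemma 1.** *If $\varepsilon(\theta_\lambda(T_\lambda))\to0$, then $R\to\infty$, and the entries of $\bar T_\lambda$ are eventually bounded away from zero.*

*Proof.* The first claim holds because $\varepsilon$ is continuous and positive. Comparison with $\theta=0$ gives $\mathbb E[-\log(\bar Tf)_{\tilde Y}]\le\log K$. The integrand is nonnegative, and $(\bar Tf)_j\le\bar T_{jy}+1-f_y$. With $\pi_y=P(Y=y)$, Jensen's inequality gives
$$-\pi_yT^*_{jy}\log(\bar T_{jy}+\varepsilon/\pi_y)\le\log K.\qquad\square$$

The following estimates are uniform over matrices with bounded ratios. First, $|\varphi_T(f,y)|\le C(1-f_y)$, so $|\Phi_T|\le C\varepsilon$. Next, the derivative of $\varphi_T(\operatorname{softmax}z,y)$ in $z_k$ is
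$$G_k=f_k\Big(1-\sum_jT^*_{jy}\frac{T_{jk}}{(Tf)_j}\Big).$$
It satisfies $\sum_kG_k=0$ and $|G_k|\le Cf_k$, and
$$G_i=f_i\big(\kappa_{yi}(T)+O(1-f_y)\big)\quad\text{for }i\ne y.\tag{5}$$
Let $\psi=\sum_kG_k(z_c-z_k)$, which does not depend on the index $c$. At an inner solution, the derivative of the objective along the ray through $\theta$ vanishes. This gives
$$\mathbb E\psi=\lambda R^q/L.\tag{6}$$
Equation 6 uses only homogeneity, so it also holds for ReLU networks.

### A.2 Proof of Theorem 1

The margins are uniformly continuous on the unit sphere times the set of triples. By compactness, balls of a fixed radius around points of $S$, taken within the same class, have probability bounded below. Also $1-f_y\ge\sigma(-m_\theta(x,y,i))$. Hence for each $\delta>0$ there is $c_\delta>0$ such that
$$\varepsilon(\theta)\ge c_\delta\,\sigma\big(-R(\gamma(u)+\delta)\big)\quad\text{for all }\theta\ne0.\tag{7}$$
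Put $R_\lambda=\ell/\gamma$.

**Lemma 2.** *Let $\theta=\theta_\lambda(T_\lambda)$. Suppose either that (i) $T_\lambda$ is a fixed matrix in $\mathcal T_+$, or that (ii) $\varepsilon(\theta)=O(\tau_\lambda)$. Then $R\sim R_\lambda$, $\gamma(u)\to\gamma$, $\varepsilon(\theta)=O(\tau_\lambda)$, and*
$$\sum_{y\ne i}\kappa_{yi}(T_\lambda)\,\varepsilon_{yi}(\theta)\sim\tau_\lambda.\tag{8}$$

*Proof.* The ratios of $T_\lambda$ are bounded, by Lemma 1 in case (ii). A max-margin parameter of scale $R_\lambda$ has $\varepsilon\le K\lambda$. Comparison with it gives
$$\Phi_{T_\lambda}(\theta)+\lambda R^q/2\le C\lambda+\lambda R_\lambda^q/2.$$
In case (i), $\Phi\ge c\,\varepsilon$ by equation 2. In case (ii), $|\Phi|=O(\tau_\lambda)=o(\lambda R_\lambda^q)$. In both cases we get $R\le(1+o(1))R_\lambda$ and $\varepsilon\le\lambda^{1-o(1)}$.

Equation 7 now gives $R(\gamma(u)+\delta)\ge(1-o(1))\gamma R_\lambda$ for every $\delta>0$. Since $\gamma(u)\le\gamma$, it follows that $R\sim R_\lambda$ and $\gamma(u)\to\gamma$.

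Thus all margins are at least $(1-o(1))\ell$, and $1-f_y\to0$ uniformly on $S$. Write $\psi=\sum_{i\ne Y}G_i\,m_\theta(X,Y,i)$. Because $f_i\le e^{-m_\theta}$, the terms with margin above $(1+\delta)\ell$ contribute $O(\ell\lambda^{1+\delta})=o(\tau_\lambda)$ to both $\mathbb E\psi$ and $\varepsilon$. As $\delta$ is arbitrary, equation 5 gives
$$\mathbb E\psi/\ell=\sum_{y\ne i}\kappa_{yi}\varepsilon_{yi}+o(\varepsilon)+o(\tau_\lambda).$$
By equation 6, the left side is asymptotic to $\tau_\lambda$. In case (i), positivity of the $\kappa_{yi}$ then gives $\varepsilon=O(\tau_\lambda)$. Equation 8 follows in both cases. $\square$

Both search sets meet $\mathcal T_+$. By case (i) and equation 1, $\varepsilon(\hat\theta_\lambda)=O(\tau_\lambda)$. So case (ii) applies to $\hat T_\lambda$.

*Part (a).* For $U(t)$, all the $\kappa_{yi}$ equal
$$\kappa(t)=a+b-at-b/t=(\sqrt a-\sqrt b)^2-\big(\sqrt{at}-\sqrt{b/t}\big)^2.$$
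Comparison with $U(\sqrt{t^*})$ gives $\varepsilon(\hat\theta_\lambda)\le(1+o(1))\tau_\lambda/(\sqrt a-\sqrt b)^2$. Write $\hat T_\lambda=U(\hat t_\lambda)$. Equation 8 says that $\kappa(\hat t_\lambda)\,\varepsilon(\hat\theta_\lambda)\sim\tau_\lambda$. Hence $\kappa(\hat t_\lambda)$ tends to the maximum of $\kappa$, which proves both claims.

*Part (b).* Equation 8 and the bound $\varepsilon=O(\tau_\lambda)$ keep $\max_{y\neq i}\kappa_{yi}(\hat T_\lambda)$ above a positive constant. All $\kappa_{yi}$ vanish at $T^*$, so $T^*$ is not a limit point. Since the $\kappa_{yi}$ are at most 1, equation 8 also gives $\varepsilon(\hat\theta_\lambda)=\Theta(\tau_\lambda)$.

For $T=T^*$, equation 2 and Taylor's theorem give $0\le\varphi_{T^*}\le C(1-f_y)^2$. A max-margin parameter of scale $R_\lambda/2$ therefore has $\Phi_{T^*}=O(\lambda)$. So the inner solution has $R\le(\frac12+o(1))R_\lambda$, and equation 7 gives $\varepsilon\ge\lambda^{1/2+o(1)}$. $\square$

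### A.3 Proof of Theorem 2

Let $T_\lambda$ be as in either case of Lemma 2. Define a signed measure on the compact set of triples by
$$\int\chi\,d\nu_\lambda=\tau_\lambda^{-1}\,\mathbb E\sum_{i\ne Y}G_i\,\chi(X,Y,i).$$
Its total variation is $O(\varepsilon/\tau_\lambda)=O(1)$. Stationarity reads $\lambda\theta=\mathbb E\sum_{i\ne Y}G_i\nabla m_\theta$, and $\nabla m_\theta=\|\theta\|^{L-1}\nabla m_u$. Therefore
$$\int\nabla m_u\,d\nu_\lambda=\frac{\lambda R^q}{R\,\tau_\lambda}\,u=(L\gamma+o(1))\,u.$$

From any sequence $\lambda\to0$, extract a subsequence along which $u\to u_0$, $\bar T_\lambda\to T_0$ and $\nu_\lambda\to\nu$ weakly. Then $\gamma(u_0)=\gamma$ and $\int\nabla m_{u_0}d\nu=L\gamma u_0$. The triples with margin above $(1+\delta)\ell$ have vanishing total variation, so $\nu$ is supported on $\{m_{u_0}=\gamma\}$. Assumption 2 and equation 5 give
$$\kappa_{yi}(T_\lambda)\,\varepsilon_{yi}/\tau_\lambda\to\alpha_{yi}>0.$$
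Since $\varepsilon_{yi}/\tau_\lambda$ is bounded and nonnegative, $\kappa_{yi}(T_0)>0$. Hence
$$\tau_\lambda^{-1}\sum_{y\ne i}\Delta_{yi}\varepsilon_{yi}\to J(T_0).$$

Apply this both to $\hat T_\lambda$ and to each fixed matrix in $\mathcal T_+$. By equation 1, every limit point $T_0$ of the row-normalized estimates has $J(T_0)\le\inf_{\mathcal T}J$. As $J$ is invariant under row scaling and continuous at $T_0$, equality holds and $J(\hat T_\lambda)\to\inf_{\mathcal T}J$.

*Part (a).* Put $r_j=T_{j2}/T_{j1}$. Then $\kappa_{12}=1-\sum_jT^*_{j1}r_j$ and $\kappa_{21}=1-\sum_jT^*_{j2}/r_j$. If both are positive, $r_1$ and $r_2$ lie on opposite sides of 1, so they are the ratios of some matrix in $\mathcal T$. Thus $T_0$ minimizes $J$ over all positive $(r_1,r_2)$. The first-order conditions are
$$\frac{\alpha_{12}\Delta_{12}}{\kappa_{12}^2}\,T^*_{j1}=\frac{\alpha_{21}\Delta_{21}}{\kappa_{21}^2}\,\frac{T^*_{j2}}{r_j^2},\qquad j=1,2.$$
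Dividing one by the other gives $(r_2/r_1)^2=T^*_{11}T^*_{22}/(T^*_{12}T^*_{21})$. The odds ratio of $T_0$ is $r_2/r_1$.

*Part (b).* Let $H_{yi}=1-\sum_j\sqrt{T^*_{jy}T^*_{ji}}>0$ be the squared Hellinger distance between columns $y$ and $i$ of $T^*$. By the AM–GM inequality,
$$\kappa_{yi}+\kappa_{iy}=2-\sum_j\big(T^*_{jy}r^j_{yi}+T^*_{ji}/r^j_{yi}\big)\le2H_{yi},$$
with equality only if $r^j_{yi}=\sqrt{T^*_{ji}/T^*_{jy}}$ for all $j$. So $1/\kappa_{yi}+1/\kappa_{iy}\ge2/H_{yi}$ wherever $J$ is finite. The matrix $\sqrt{T^*}/c$ attains equality for all pairs at once, and no other matrix does, up to row scaling. The claim now follows from the observation before Lemma 1. $\square$

### A.4 Proofs of Propositions 2 and 3

*Proposition 2.* At a fixed point, $\nabla F_t=0$, so the outer condition is $\langle\nabla\varepsilon,\partial_t\nabla\Phi_{U(t)}\rangle=0$. We have
$$\nabla\varepsilon=-\mathbb E\sum_{i\ne Y}f_Yf_i\nabla m_\theta,\qquad\partial_t\nabla\Phi_{U(t)}=-\mathbb E\sum_{i\ne Y}\partial_tG_i\,\nabla m_\theta.$$
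The formula for $G_i$ gives $\partial_tG_i=f_i(\kappa'(t)+O(1-f_Y))$, uniformly for $t\in[t_0,1]$. Also $1-f_Y\le Ke^{-\gamma_0R}$. Hence
$$\partial_t\nabla\Phi_{U(t)}=\kappa'(t)\nabla\varepsilon+O\big(\|\theta\|^{L-1}\varepsilon\,e^{-\gamma_0R}\big).$$
Euler's identity and $f_Y\ge1/K$ give $-\langle\nabla\varepsilon,\theta\rangle\ge L\gamma_0R\,\varepsilon/K$. So $\|\nabla\varepsilon\|\ge L\gamma_0\|\theta\|^{L-1}\varepsilon/K$, and therefore $|\kappa'(t)|\le Ce^{-\gamma_0R}$. The claim follows because $\kappa'(\sqrt{t^*})=0$ and $\kappa''\le-2b$. $\square$

*Proposition 3.* Equations 2 and 5 hold at each point, with $\kappa$ computed from that point's noisy posterior. Lemma 1 holds with $T^*_{jy}$ replaced by the smallest noisy posterior entry. For $t=\sqrt{t'}$ we have $t>t'>t^*$, so $\kappa$ is positive at every point. The proof of Lemma 2 therefore applies to $U(\sqrt{t'})$, and then to $\hat T_\lambda$.

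Here $\gamma=1$, so all points other than $x'$ have margin at least $(2-o(1))\ell$ and contribute $o(\tau_\lambda)$. Let $(a',b')$ be the new posterior at $x'$. Equation 8 becomes $(a'+b'-a't-b'/t)\,\varepsilon\sim\tau_\lambda$, and the excess robust risk is $2(a'-b')\varepsilon+o(\tau_\lambda)$. We conclude as in Theorem 1(a). $\square$

### A.5 Lemmas for Theorem 3

Integration by parts gives
$$\int_0^\infty\log(1+re^{-g})\,\frac{g^{\beta-1}}{\Gamma(\beta)}\,dg=\Lambda_{\beta+1}(r),\qquad\text{and so}\qquad r\Lambda'_{\beta+1}(r)=\Lambda_\beta(r).\tag{9}$$
Define
$$Q_\beta(r)=\frac{\Lambda_\beta(r)}{\Lambda_\beta(1/r)},\qquad\kappa^\beta_{yi}(T)=\Lambda_{\beta+1}(1)-\sum_jT^*_{jy}\Lambda_{\beta+1}(r^j_{yi}).$$

**Lemma 3.** *Equation 4 has a unique solution $t_\beta$. It lies in $(t^*,\sqrt{t^*})$ and has the monotonicity and limits stated in Theorem 3. At $T^\circ=U(t_\beta)$, all the $\kappa^\beta_{yi}$ have a common value $\kappa^\circ>0$. Every positive matrix satisfies*
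$$\kappa^\beta_{yi}(T)+\kappa^\beta_{iy}(T)\le2\kappa^\circ,\tag{10}$$
*with equality only if $T$ and $T^\circ$ have the same ratios $r^j_{yi}$ for all $j$.*

*Proof.* The function $Q_\beta$ is continuous and strictly increasing. For $0<t<1$, $Q_\beta(t)$ is the mean of
$$\frac{\sigma(\log t-g)}{\sigma(-\log t-g)}=t^2+\frac{t(1-t^2)}{t+e^g}$$
under the probability density proportional to $g^{\beta-1}/(1+te^g)$ on $(0,\infty)$. The displayed function decreases strictly from $t$ to $t^2$. The density increases strictly with $\beta$ in the likelihood ratio order. It concentrates at 0 as $\beta\to0$ and escapes to infinity as $\beta\to\infty$. So $Q_\beta(t)$ decreases strictly in $\beta$ from $t$ to $t^2$, which proves the claims about $t_\beta$.

By equation 9, the function $T^*_{jy}\Lambda_{\beta+1}(r)+T^*_{ji}\Lambda_{\beta+1}(1/r)$ is strictly convex in $\log r$. It is minimized where $Q_\beta(r)=T^*_{ji}/T^*_{jy}$. The minimizer is $t_\beta$ for $j=y$, $1/t_\beta$ for $j=i$, and 1 otherwise. These are the ratios of $T^\circ$, which gives equation 10. At $U(1)$ the left side of equation 10 is zero and the inequality is strict, so $\kappa^\circ>0$. $\square$

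For a $\beta$-regular direction, write $|A|=\sum_{y\ne i}A_{yi}$.

**Lemma 4.** *Suppose that $R\to\infty$, that $u\to u_0$ with $u_0$ $\beta$-regular, and that $\bar T\to T_0$ with $T_0$ positive. Let $B=\sum_{y\neq i} A_{yi}\kappa^\beta_{yi}(T_0)$. Then*

*(i) $R^\beta\,\mathbb E[1-f_{\hat Y}]\to|A|\Lambda_\beta(1)$;*

*(ii) $R^\beta\,\mathbb E\varphi_T(f,\hat Y)\to B$;*

*(iii) $\limsup R^\beta\,\mathbb E\psi\le\beta B$, provided that the noise is uniform and $T$ is row dominant.*

*Proof.* Put $g=Rg_u$ and $g'=Rg'_u$. Regularity gives $R^\beta P(g\le s)\le Cs^\beta$ for all $s>0$ and all $u$ near $u_0$. It also shows that $R^\beta$ times the law of $g$ on $\Omega_{yi}$ converges vaguely to $A_{yi}\,g^{\beta-1}dg/\Gamma(\beta)$.

By the uniform bound, this convergence extends to continuous integrands that are $O(e^{-g/2})$. The integrands may also vary with $T$, since they converge locally uniformly under that common bound. The same truncation, together with $g'\ge g$, shows that
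$$R^\beta\,\mathbb Ee^{-g'/2}\to0,\qquad R^\beta\,\mathbb E\big[e^{-g/2};\,Y\notin\{\hat Y,\hat I\}\big]\to0.$$

All three integrands in the lemma are $O(e^{-g/2})$. On $\Omega_{yi}$, up to errors $O(e^{-g'/2})$, they are respectively
$$\sigma(-g),\qquad\log(1+e^{-g})-\sum_jT^*_{jy}\log(1+r^j_{yi}e^{-g}),\qquad g\sum_jT^*_{jY}\,d_j,$$
where $d_j=\sigma(-g)-\sigma(\log r^j_{yi}-g)$. Integrating the first two, with equation 9, gives (i) and (ii).

Row dominance gives $r^y_{yi}\le1\le r^i_{yi}$, so $d_i\le0\le d_y$. Hence
$$\sum_j(T^*_{ji}-T^*_{jy})\,d_j=(a-b)(d_i-d_y)\le0.$$
So the third expression is at most $g\sum_jT^*_{jy}d_j$, whether $Y=y$ or $Y=i$. The integral of this bound against $g^{\beta-1}dg/\Gamma(\beta)$ is $\beta\kappa^\beta_{yi}$, which gives (iii). $\square$

### A.6 Proof of Theorem 3

Let $\mathcal U$ be the set of limit directions of efficient sequences. For $u_0\in\mathcal U$, Fatou's lemma shows that $Y$ maximizes $h_{u_0}(X)$ almost surely, and regularity excludes ties. So $u_0$ is separating. By Lemma 4(i), $R^\beta\varepsilon\to|A(u_0)|\Lambda_\beta(1)$ along its ray.

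The infimum $A_*$ of $|A|$ over $\mathcal U$ is attained. Indeed, a minimizing sequence of directions becomes efficient when given large enough scales. It therefore has a limit point $u_*\in\mathcal U$, and the joint limit in Definition 1 gives $|A(u_*)|=A_*$. In particular $A_*>0$.

In this subsection, define $R_\lambda$ by
$$\lambda R_\lambda^{\beta+q}=L\beta A_*\kappa^\circ.\tag{11}$$
Let $\theta^\circ$ have direction $u_*$ and scale $R_\lambda$. For any parameter, write $\xi=R/R_\lambda$. It suffices to prove each limit along a further subsequence of an arbitrary sequence $\lambda\to0$.

**Step 1: the outer value at $T^\circ$.** Let $\theta=\theta_\lambda(T^\circ)$. Comparison with $\theta^\circ$, Lemma 4(ii) and equation 11 give
$$\frac{R_\lambda^\beta\,\Phi_{T^\circ}(\theta)}{A_*\kappa^\circ}+\frac\beta q\,\xi^q\le1+\frac\beta q+o(1).\tag{12}$$
Since $t^*<t_\beta<1$, we have $T^\circ\in\mathcal T_+$, and so $\Phi_{T^\circ}\ge c\,\varepsilon$. Thus $\varepsilon=O(R_\lambda^{-\beta})$ and $\xi=O(1)$. The sequence is efficient, and we may assume $u\to u_0\in\mathcal U$. Put $w=|A(u_0)|/A_*\ge1$.

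Because $T^*$ and $T^\circ$ are uniform,
$$\varphi_{T^\circ}(f,Y)-\varphi_{T^\circ}(f,\hat Y)=(a-b)\log\frac{(T^\circ f)_{\hat Y}}{(T^\circ f)_Y}\ge c\,(f_{\hat Y}-f_Y).$$
Let $D=\mathbb E[f_{\hat Y}-f_Y]\ge0$. By Lemma 4(ii), equation 12 implies
$$(w+o(1))\,\xi^{-\beta}+\frac\beta q\,\xi^q+c'R_\lambda^\beta D\le1+\frac\beta q+o(1)$$
for some $c'>0$. The function $\xi^{-\beta}+(\beta/q)\xi^q$ has its unique minimum $1+\beta/q$ at $\xi=1$. Hence $w=1$, $\xi\to1$ and $R_\lambda^\beta D\to0$. Since $\varepsilon=\mathbb E[1-f_{\hat Y}]+D$, Lemma 4(i) gives
$$\varepsilon(\theta_\lambda(T^\circ))\sim A_*\Lambda_\beta(1)R_\lambda^{-\beta}.\tag{13}$$

**Step 2: no other matrix does as well.** Now let $\theta=\hat\theta_\lambda$. Since $\lambda^2=o(R_\lambda^{-\beta})$, equations 1 and 13 give
$$\varepsilon(\theta)\le(1+o(1))A_*\Lambda_\beta(1)R_\lambda^{-\beta}.\tag{14}$$
By Lemma 1, we may assume that the row-normalized estimates converge to a positive matrix $T_0$. Comparison with $\theta^\circ$, using $|\Phi|\le C\varepsilon$ at both parameters, gives $\xi=O(1)$. So this sequence is also efficient, and we may assume $u\to u_0\in\mathcal U$. Again put $w=|A(u_0)|/A_*\ge1$.

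Equation 14, Lemma 4(i) and the bound $\varepsilon\ge\mathbb E[1-f_{\hat Y}]$ give $\liminf\xi^\beta\ge w$. Equations 6 and 11 and Lemma 4(iii) give $\limsup\xi^{\beta+q}\le B/(A_*\kappa^\circ)$. Equation 10 and the symmetry of $A$ give $B\le|A|\kappa^\circ$. Together,
$$w^{1+q/\beta}\le\frac B{A_*\kappa^\circ}\le w.$$
Therefore $w=1$, $\xi\to1$ and $B=|A|\kappa^\circ$.

So equation 10 is an equality at $T_0$ for every pair with $A_{yi}>0$. These pairs connect all the classes, and hence $T_0=\bar T^\circ$. As $T^\circ$ is invertible, $\hat T_\lambda\to T^\circ$. Finally, Lemma 4(i) and $\xi\to1$ show that equation 14 is asymptotically an equality, which gives the stated rate. $\square$

### A.7 Proof of Proposition 4

*Part (a).* Call the given direction $u_0$. Within the support, let $\Sigma_{yi}$ be the set where logits $y$ and $i$ of $u_0$ tie for the maximum, and let $Z$ be the set where at least three logits do. By hypothesis, $\Sigma_{yi}$ is a compact subset of a $C^1$ hypersurface, and $Z$ is a compact subset of finitely many submanifolds of codimension two.

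For $(u,s)$ near $(u_0,0)$, a point with $g_u\le s$ and top pair $(y,i)$ lies near $\Sigma_{yi}$. A point with $g'_u\le s$ lies near $Z$. Near $\Sigma_{yi}$, use $v_u=(h_u)_y-(h_u)_i$ as a local coordinate. The Jacobian is continuous in $(u,x)$, so for continuous $\chi$ supported near $\Sigma_{yi}$,
$$\frac1s\int\chi\varrho\,1\{0\le v_u\le s\}\,dx\to\int_{\{v_{u_0}=0\}}\frac{\chi\varrho}{\|\nabla v_{u_0}\|}\,d\mathcal H^{d-1}.$$
Since $\mathcal H^{d-1}(Z)=0$, a small neighborhood of $Z$ contributes arbitrarily little. Outside it and close to $\Sigma_{yi}$, the top two logits of both $u$ and $u_0$ are $y$ and $i$, so $Y\in\{y,i\}$ almost surely. The limits in Definition 1 follow, with
$$A_{yi}=A_{iy}=\int_{\Sigma_{yi}}\frac{\varrho}{\|\nabla v_{u_0}\|}\,d\mathcal H^{d-1}.$$

For connectivity, split the classes into two nonempty groups. The open set $\{\varrho>0\}\setminus Z$ is connected, because $Z$ is closed and $\mathcal H^{d-1}$-null. The difference between the largest logits of the two groups takes both signs on this set, so it vanishes somewhere in it. Hence $A_{yi}>0$ for some pair across the split.

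*Part (b).* A separating affine parameter meets the condition of (a). Indeed, two tied logits with equal gradients would be identical. Among three tied logits with collinear gradients, one would be a convex combination of the other two. In either case some class would never be the unique maximizer. By (a) and Lemma 4(i), a separating ray is efficient.

It remains to show that a limit direction $u_0$ of an efficient sequence is separating. By Fatou's lemma, $Y$ maximizes $h_{u_0}(X)$ almost surely. So it is enough to show that the logits of $u_0$ are distinct affine functions.

Suppose instead that at least two classes share one function. The part of $\{\varrho>0\}$ where it exceeds the remaining functions is open and convex. Up to a null set, it is the union of the polyhedral regions of the classes that share the function. Hence two of them, $y$ and $i$, meet along a piece of a hyperplane on which $\varrho>0$.

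For a parameter $\theta$, let $N=\|\nabla_x((h_\theta)_y-(h_\theta)_i)\|$. Inside a fixed small ball centered on that piece, pair each point within distance $1/(1+N)$ of the hyperplane with its mirror image. The two points have different labels, and their logit differences differ by at most 2. So one of them has $1-f_Y\ge\sigma(-1)$, which gives $\varepsilon(\theta)\ge c/(1+N)$. Along a subsequence whose directions converge to $u_0$ we have $N=o(R)$, so $R\,\varepsilon\to\infty$. This contradicts efficiency. $\square$

## B Related Work

**Bilevel estimation of $T$.** The closest work is Lin et al. (2023). Earlier, Shu et al. (2020) used the same inner loop with the cross entropy on clean data as the outer loss. That loss is at least $\varepsilon$, and it is asymptotic to $\varepsilon$ whenever Lemma 2 applies. So Theorems 1 and 2 also hold for their objective under vanishing weight decay, with every $\Delta_{yi}$ replaced by 1. Both papers argue that the target is $T^*$, and we know of no earlier computation of the regularized target. By a different route, de Juan et al. (2026) estimate $T^*$ with guarantees through selective classification. Counting predictions against noisy labels, as in Remark 1, is a standard device (e.g., Yao et al., 2020).

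**Correction with a wrong matrix.** The benefit of overstating the noise is known empirically. Lukasik et al. (2020) found that forward correction improves, and becomes more confident, when the assumed rate is far above the true one. Lv et al. (2020) smooth the matrix deliberately, and Feng et al. (2026) analyze the finite-sample failure of correction with the true matrix. That symmetric losses do not recover class posteriors, the first step of Proposition 1, is also known (Charoenphakdee et al., 2019).

**Weak regularization and margins.** Convergence of weakly regularized solutions to max-margin directions is due to Rosset et al. (2003) and, for homogeneous networks, Wei et al. (2019). The first half of Lemma 2 adapts their comparison argument. Our use of the radial derivative and of limiting multipliers follows ideas found in Lyu and Li (2020). The AM–GM step in Theorem 2 is the classical optimization behind the Bhattacharyya bound, and Definition 1 is an exact-asymptotic variant of the margin exponent of Steinwart and Christmann (2008).
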